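# Which Reparameterizations Lift the Curse of Memory? A Sharp Threshold for State-space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Li proposed reparameterization as a remedy for the curse of memory in state-space models (SSMs), and selected $f(w)=1-1/(w^2+1/2)$ as "best" by an optimization criterion. We ask whether the choice of scheme also decides which targets can be stably approximated. For discrete-time linear diagonal SSMs with fixed phases and any continuous $f$, we determine the least attainable error under recurrent weight perturbations, up to absolute constants and a fixed dilation of time. This gives a necessary and sufficient condition for stable universality. The exponential, softplus and tanh schemes fail it: they reach exactly the Beurling algebra, a meager set of summable kernels. The "best" scheme reaches every summable kernel $\rho$, with optimal error of order $\beta\|\rho\|_2$ at perturbation radius $\beta$. It lies exactly on the threshold $|f'|\asymp(1-f)^{3/2}$. If the phases are trained directly, all four schemes reach the same smaller class, the kernels with a trace-class Hankel matrix.

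## 1 Introduction

Recurrent models can approximate long memory, but the approximation may not survive a small change of the weights. Wang et al. (2024) formalized this through *stable approximation*. Wang and Li (2024) showed that directly parameterized SSMs stably approximate only exponentially decaying memory. They therefore write each eigenvalue as $f(w)$ and train $w$.

Their analysis has two separate parts. For approximation, all "stable" schemes are treated alike, and their Theorem 3.5 asserts that each handles every linear target. For optimization, a gradient criterion singles out $f(w)=1-1/(aw^2+b)$. However, the proof of that theorem, given in continuous time, assumes $\sup_m\sum_i1/|f(w_i)|<\infty$. This keeps all eigenvalues a fixed distance from the stability boundary, so the proof does not cover long memory.

**Does the "best" reparameterization stably approximate targets that the exponential one cannot?** We show that it does, and that the memory length $1/(1-f(w))$ grows quadratically in $w$ exactly at the threshold of universality. Our contributions are the following.

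1. For every continuous $f$, we prove upper and lower bounds on the optimal perturbation error of every linear target. The lower bound holds for all widths and all readout weights.
2. We characterize the universal reparameterizations and find the exact class reached by the common schemes.
3. We show that the separation depends on the phases. It disappears when they are trained directly, and none of these schemes is universal with a real spectrum.

**Notation.** Kernels are real sequences indexed by $t\ge1$, and $e_n$ is the unit kernel at lag $n$. We write $\|\cdot\|$ for norms of sequences and $|\cdot|$ for norms of finite vectors. Constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

## 2 Background

### 2.1 State-space models

Let $f:\mathbb R\to\mathbb R$ be continuous. We consider the scalar-input model
$$h_t=\Lambda h_{t-1}+Ux_t,\qquad \hat y_t=\operatorname{Re}(c^\top h_t)+dx_t,\qquad \Lambda=\operatorname{Diag}\big(f(w_k)e^{i\theta_k}\big),$$
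where $U,c$ are complex vectors and $|f(w_k)|<1$. The phases $\theta_k$ are chosen freely and then held fixed, like the rotations in RetNet (Sun et al., 2023). Section 3.4 treats other choices.

The skip weight $d$ matches lag zero independently of $\Lambda$, so we omit that lag. With residues $a_k=c_kU_k$, the kernel is
$$\hat\rho(t;w)=\sum_kf(w_k)^tu_k(t),\qquad u_k(t)=\operatorname{Re}(a_ke^{it\theta_k}).$$

### 2.2 Linear functionals and stable approximation

A target is a functional $y_t=\sum_{s\ge1}\rho(s)x_{t-s}$ with $\rho\in\ell^1$. Its norm over bounded inputs is $\|\rho\|_1$. In discrete time, the Sobolev-type norm of Wang and Li is equivalent to this one. As in the setting of their Theorem 3.5, we perturb the recurrent weights.

**Definition 2.1 (Perturbation error).** For a sequence of models with kernels $\hat\rho_m$ and arbitrary widths, let
$$E_m(\beta)=\sup_{|\tilde w-w|_\infty\le\beta}\|\rho-\hat\rho_m(\cdot\,;\tilde w)\|_1,\qquad E(\beta)=\limsup_{m\to\infty}E_m(\beta).$$
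The sequence *approximates* $\rho$ if $E(0)=0$. The *optimal perturbation error* $\mathcal E_f(\rho,\beta)$ is the infimum of $E(\beta)$ over all approximating sequences.

**Definition 2.2 (Stable approximation).** An approximation is *$\beta_0$-stable* if $E$ is finite and continuous on $[0,\beta_0]$. It is *stable* if this holds for some $\beta_0>0$. We call $f$ *universal* if every $\rho\in\ell^1$ has a stable approximation.

The norm $|w|_\infty$ is the spectral norm of $\operatorname{Diag}(w)$. It is the norm used in Wang and Li's curse-of-memory proof, which shifts all eigenvalues by $\beta_0$. The Euclidean norm would make the question trivial for smooth $f$ with values in $(-1,1)$: splitting each mode into $L$ equal copies reduces the effect of a perturbation to $O(L^{-1/2})$.

## 3 Main results

We first bound $\mathcal E_f$ for arbitrary $f$. We then derive the universality criterion, apply it to the known schemes, and examine the phases.

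### 3.1 The optimal perturbation error

Put
$$\phi(r)=\frac r{\sqrt{1-r^2}},\qquad \phi'(r)=(1-r^2)^{-3/2}.$$
Within a factor $\sqrt2$, $\phi'(r)$ is the $\ell^2$ norm of $\partial_r(r^t)_{t\ge1}$. The gradient bound of Wang and Li uses the $\ell^1$ norm, which is $(1-r)^{-2}$ for $r\ge0$. The smaller exponent becomes relevant because a model can spread a target over many phases, and a bounded input cannot resonate with all of them at once.

**Definition 3.1 (Delay cost).** Let $J_\beta(w)=f([w-\beta,w+\beta])$. Let $D_\beta(w)$ be the length of $\phi(J_\beta(w))$, with $D_\beta(w)=\infty$ if $J_\beta(w)\not\subset(-1,1)$. The *delay cost* is the nondecreasing sequence
$$\kappa_\beta(n)=\inf_{w:\ 0<|f(w)|<1}\ \frac{D_\beta(w)}{|f(w)|^{n}},\qquad n\ge1 .$$
We also write $\kappa_\beta^*(n)=\kappa_\beta(\lceil n/24\rceil)$.

For a nondecreasing weight $\omega\ge0$, define
$$\|\rho\|_\omega=\int_0^\infty\Big(\sum_{t:\ \omega(t)>s}\rho(t)^2\Big)^{1/2}ds .$$

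**Theorem 3.2 (Optimal perturbation error).** There is an absolute constant $c_0>0$ such that, for every continuous $f$, every $\beta>0$ and every $\rho\in\ell^1$,
$$c_0\|\rho\|_{\kappa^*_\beta}\ \le\ \mathcal E_f(\rho,\beta)\ \le\ 6\|\rho\|_{\kappa_\beta}.$$
If the right side is finite, then $\rho$ has a $\beta$-stable approximation. Moreover, every single model satisfies $c_0\|\hat\rho_m\|_{\kappa_\beta^*}\le E_m(\beta)$.

The proof is in Appendices B.1 and B.2. The two sides are comparable whenever $\kappa_\beta(2n)\le C\kappa_\beta(n)$.

### 3.2 A criterion for stable universality

**Theorem 3.3 (Dichotomy).** For every continuous $f$, exactly one of the following holds.

1. The sequence $\kappa_\beta$ is bounded for some $\beta>0$. Then $f$ is universal.
2. The sequence $\kappa_\beta$ is unbounded for every $\beta>0$. Then, outside a meager subset of $\ell^1$, every target has $\mathcal E_f(\rho,\beta)=\infty$ for all $\beta>0$.

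The proof is in Appendix B.3. To state the consequences, let $\mathcal B^\gamma$ be the space with norm
$$\|\rho\|_{\mathcal B^\gamma}=\sum_{j\ge0}2^{j\gamma}\Big(\sum_{2^j\le t<2^{j+1}}\rho(t)^2\Big)^{1/2}.$$
The space $\mathcal B^{1/2}\subset\ell^1$ is the one-sided discrete form of the convolution algebra of Beurling (1964). We also consider the family
$$f_p(w)=1-(aw^2+b)^{-p/2},\qquad a,p>0,\quad b\ge1 .$$

**Corollary 3.4 (Classification).** For $0<\beta<1$, the delay costs and the stably approximable targets are as follows. Constants for $f_p$ depend on $a,b,p,\beta$.

| Scheme | $\kappa_\beta(n)$ | Stably approximable targets |
|---|---|---|
| Direct, $f(w)=w$ | $\ge2\beta(1-\beta)^{-n}$ | exponentially decaying |
| Exp $e^{-e^w}$, softplus $1/(1+e^w)$, $\tanh w$ | $\asymp\beta\sqrt n$ | $\mathcal B^{1/2}$ |
| $f_p$, $p>2$ | $\asymp n^{1/2-1/p}$ | $\ell^1\cap\mathcal B^{1/2-1/p}$ |
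| "Best", $1-1/(w^2+\frac12)$ | $=\sqrt2\,\beta$ | all of $\ell^1$ |
| $f_2$ | $\asymp1$ | all of $\ell^1$ |
| $f_p$, $p<2$ | $0$ | all of $\ell^1$, with $\mathcal E_f=0$ |

For the "best" scheme, each target has one approximating sequence with $E(\beta)\le2\beta\|\rho\|_2$ for all $\beta>0$. Every approximating sequence has $E(\beta)\gtrsim\beta\|\rho\|_2$.

The proof is in Appendix B.4.

### 3.3 On the "best" parameterization in the approximation sense

As $|w|\to\infty$ we have $|f_p'|\asymp(1-f_p)^{1+1/p}$. In this family, universality therefore holds exactly when the exponent is at least $3/2$. Above $3/2$, the weights of slow modes have asymptotically no effect on the output. **Only $p=2$ makes the optimal perturbation error finite and nonzero for every nonzero target.**

Write $T(w)=1/(1-f(w))$ for the memory length. The optimization criterion of Wang and Li is $|T'(w)|=L|w|$. Ours asks that $\sqrt T$ have bounded increments. These conditions have different origins, and both lead to a quadratic $T$.

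The upper bound for the "best" scheme extends in two directions, both proved in Appendix B.5.

**Remark 3.5 (Nonlinear functionals).** Let $H$ be a functional of past inputs in $[-1,1]$ that is continuous in the product topology and satisfies $|H(x)-H(x')|\le L\|x-x'\|_2$. One "best" layer followed by a pointwise MLP approximates $H$ uniformly, with $E(\beta)\le2L\beta$.

**Remark 3.6 (The other weights).** In our construction all modes share one modulus $r=1-\nu$. Multiply the input by the fixed factor $\nu$. In addition to perturbing $w$, let each phase move by $\beta\nu^{3/2}$, and let $U$ and $c$ move by $\beta$ in Euclidean norm. The models can still be chosen so that
$$E(\beta)\le8\beta\|\rho\|_2+6\beta\|\rho\|_1^{1/2}+2\beta^2 .$$

### 3.4 The role of the phases

Let $\Gamma_\rho=(\rho(j+k+1))_{j,k\ge0}$ be the Hankel matrix of $\rho$.

**Theorem 3.7 (Zero phases and trained phases).**

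1. Suppose all phases are zero and $f$ is in the table. Then every sequence approximating the two-step delay $e_2$ has $E(\beta)=\infty$ for all $\beta>0$.
2. Suppose the phases are also perturbed, with $|\tilde\theta-\theta|_\infty\le\beta$. For every continuous $f$, a stably approximable target has $\Gamma_\rho$ of trace class. For every $f$ in the table except the direct one, the converse holds.

The proof is in Appendix B.6. Part 1 shows that, in discrete time and in the spectral norm, the universality asserted by Wang and Li for real spectra fails. Corollary 3.4 recovers it for their own scheme once fixed rotations are added.

## 4 Analytical verifications

We report no experiments. The following targets separate the classes explicitly.

**Power laws.** If $|\rho|$ is nonincreasing and summable, Cauchy condensation gives $\rho\in\mathcal B^{1/2}$. The synthetic benchmark $(t+1)^{-1.1}$ of Wang and Li is thus stably approximable by both the exponential and the "best" scheme.

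**Sparse echoes.** Consider
$$y_t=\sum_{j\ge1}2^{-j}x_{t-4^j}.$$
Its memory satisfies $|\rho(t)|\le t^{-1/2}$, and each echo contributes $1$ to $\|\rho\|_{\mathcal B^{1/2}}$. Under exp, softplus or tanh, every approximating sequence has $E(\beta)=\infty$ for all $\beta>0$. The "best" scheme achieves $E(\beta)\le2\beta/\sqrt3$.

**Faster echoes.** Replacing $2^{-j}$ by $3^{-j}$ gives a kernel in $\mathcal B^{1/2}$. Pairing $\Gamma_\rho$ with an antidiagonal permutation matrix shows that its trace norm is at least $\sup_tt|\rho(t)|=\infty$. So the exponential scheme handles this target with fixed phases, and no scheme handles it with directly trained phases.

## 5 Related works

**RNN.** Li et al. (2022) established the curse of memory for linear RNNs. Wang et al. (2024) introduced stable approximation and suggested exponential and softplus reparameterizations. Song (2026) bounds the state dimension and contraction margin needed for algebraic memory in forecasting risk. These works do not identify the class of targets reached by a given reparameterization.

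**SSM.** The closest quantitative results concern a given mode or realization. Zucchet and Orvieto (2024) compute the white-noise second moment $(1+\lambda^2)/(1-\lambda^2)^3$ of one mode's derivative, so the exponent $3/2$ is already visible there. They propose offsetting it by normalization and reparameterization, and note that the phase parameterization must depend on the modulus. Yu et al. (2024) bound the perturbation error of a given diagonal system, tightly up to a factor of its width. Theorem 3.2 optimizes over all diagonal realizations, treats worst-case bounded inputs, and has no width factor.

Ran-Milo et al. (2024) show that real SSMs can need exponentially large parameters, which is the mechanism behind Theorem 3.7(1). Storing inputs in equally spaced phases is the classical frequency-sampling filter (Rabiner and Gold, 1975). Related SSM constructions appear in Ran-Milo et al. (2024), Orvieto et al. (2024) and François et al. (2025).

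**Filter sensitivity and harmonic analysis.** Mullis and Roberts (1976) and Thiele (1986) minimize roundoff noise and sensitivity over realizations of a fixed finite-order system. Our use of random signs goes back to Littlewood (1930). The decomposition of trace-class Hankel matrices is due to Peller (1980) and Coifman and Rochberg (1980).

## 6 Conclusion

With fixed phases, the delay cost of a reparameterization determines whether it is universal. The exponential, softplus and tanh schemes pay $\sqrt n$ for lag $n$, while the "best" scheme pays a constant and sits at the threshold. Our lower bounds concern one linear layer in discrete time. We do not optimize constants or widths, and we make no claim about the convergence of training.

## A Theoretical backgrounds

**Weighted norms.** The quantity $\|\cdot\|_\omega$ is a possibly infinite seminorm, monotone and homogeneous in $\omega$. By Fatou's lemma it is lower semicontinuous under entrywise convergence. It satisfies
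$$\omega(n)|\rho(n)|\le\|\rho\|_\omega\le\sum_t\omega(t)|\rho(t)|.$$
For $\omega=1$ it is the $\ell^2$ norm. For $\omega(t)=t^\gamma$ with $\gamma>0$, splitting the integral at $s=2^{j\gamma}$ shows that it is equivalent to the $\mathcal B^\gamma$ norm.

We use three published results.

**Khintchine's inequality.** For independent uniform signs $\epsilon_j$ and real $b_j$, $\mathbb E|\sum\epsilon_jb_j|\ge3^{-1/2}(\sum b_j^2)^{1/2}$.

**Hardy–Littlewood maximal theorem** (Garnett, 1981, Chapter II). Let $Y(z)=\sum y_tz^t$ and
$$Y^*(\vartheta)=\sup\{|Y(z)|:\ |z|<1,\ |z-e^{i\vartheta}|\le5(1-|z|)\}.$$
Then $\int_0^{2\pi}Y^*(\vartheta)^2d\vartheta\lesssim\|y\|_2^2$.

**Atomic decomposition** (Peller, 1980; Coifman and Rochberg, 1980). If $\Gamma_\rho$ is trace class, then $\rho(t)=\sum_lb_l\lambda_l^{t-1}$ with $|\lambda_l|<1$ and $\sum_l|b_l|/(1-|\lambda_l|)<\infty$.

## B Proofs for theorems and lemmas

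The three supporting lemmas are collected in Appendix B.7. We repeatedly use one observation. Fix a model and $\beta$, and let $\Delta_k$ be the difference between the kernels of mode $k$ at two admissible parameter values. Then
$$\Big\|\sum_k\epsilon_k\Delta_k\Big\|_1\le2E_m(\beta)\qquad\text{for all }\epsilon_k\in\{0,\pm1\},\tag{1}$$
because the sum is a difference of two perturbed kernels.

### B.1 Proof for Theorem 3.2: upper bound

Write $\kappa=\kappa_{\beta_0}$, and assume $\rho\ne0$ and $\|\rho\|_\kappa<\infty$. Then $\kappa$ is finite. Let $L_l=\{n:2^{l-1}<\kappa(n)\le2^l\}$ for $l\in\mathbb Z$. Integrating over $s\in(2^{l-2},2^{l-1}]$ in the definition of the norm gives
$$\sum_l2^l\|\rho1_{L_l}\|_2\le4\|\rho\|_\kappa .$$

If one of the sets $L_l$ or $\{\kappa=0\}$ is infinite, split it into a long initial piece and singletons. Since $\rho\in\ell^1$, we can do this at the cost of a factor $1.05$. We obtain a partition into finite sets $B_j$, with maxima $N_j$, such that
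$$\sum_j\kappa(N_j)\|\rho1_{B_j}\|_2\le4.2\|\rho\|_\kappa .$$

Given $\varepsilon>0$, choose $w_j$ with $D_{\beta_0}(w_j)|f(w_j)|^{-N_j}\le\kappa(N_j)+\varepsilon$. Put
$$G(\beta)=\sqrt2\sum_jD_\beta(w_j)\,|f(w_j)|^{-N_j}\|\rho1_{B_j}\|_2 .$$
Then $G(0)=0$ and $G(\beta_0)\le6\|\rho\|_\kappa+\sqrt2\,\varepsilon\|\rho\|_1$. By dominated convergence, $G$ is continuous on $[0,\beta_0]$.

Model $m$ consists of one delay line from Lemma B.1 for each $j\le m$, with weight $w_j$ and readout $\sum_{n\in B_j}\rho(n)z_n$. Taking the lines wide enough gives $E_m(0)\to0$.

Let $0\le\beta'\le\beta\le\beta_0$. Given moduli in $J_\beta(w_j)$, move each to the nearest point of $J_{\beta'}(w_j)$. Apply Lemma B.1(ii) with $A$ the closure of $J_\beta(w_j)\setminus J_{\beta'}(w_j)$. By Cauchy–Schwarz and summation over $j$,
$$0\le E_m(\beta)-E_m(\beta')\le G(\beta)-G(\beta').\tag{2}$$
Thus $E$ is continuous on $[0,\beta_0]$ and $E(\beta_0)\le G(\beta_0)$. Letting $\varepsilon\to0$ gives the bound. ∎

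### B.2 Proof for Theorem 3.2: lower bound

By lower semicontinuity, it suffices to prove $\|\hat\rho\|_{\kappa^*}\lesssim E$ for a single model with $E:=E_m(\beta)<\infty$. We drop the index $\beta$ and write $r_k=f(w_k)$, $J_k=J_\beta(w_k)$, $D_k=D_\beta(w_k)$ and $g_k(t)=r_k^tu_k(t)$.

Discard the modes with $r_k=0$ or $u_k\equiv0$, which do not contribute to $\hat\rho$. A nonzero sinusoid does not tend to zero, so (1) forces $J_k\subset(-1,1)$. Negating the modulus while adding $\pi$ to the phase preserves a mode, and so does conjugation. We may therefore assume
$$J_k=[p_k,R_k],\qquad|p_k|\le R_k,\qquad\theta_k\in[0,\pi].$$
By definition,
$$\kappa(n)\le D_k|r_k|^{-n}\qquad\text{for all }k,n.\tag{3}$$
We may also assume $D_k>0$, since otherwise $\kappa\equiv0$.

**Step 1: modes with $R_k<1/2$.** Compare the moduli $R_k$ and $s_k=\max(p_k,0)$. We have $R_k-s_k\gtrsim D_k$ and $R_k^2-s_k^2\ge|r_k|(R_k-s_k)$. Looking at lags $1$ and $2$ in (1) gives
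$$\sum_kD_k\big(|u_k(1)|+|r_k||u_k(2)|\big)\lesssim E .$$
The recurrence $u(t+1)=2\cos\theta\,u(t)-u(t-1)$ implies $|u_k(t)|\le t(|u_k(1)|+|u_k(2)|)$. Also $t-\lceil t/24\rceil\ge t/2$ for $t\ge2$. By (3),
$$\|g_k\|_{\kappa^*}\le D_k|u_k(1)|+D_k\big(|u_k(1)|+|u_k(2)|\big)\sum_{t\ge2}t|r_k|^{t/2}.$$
The last series is $\lesssim|r_k|$, so these modes contribute $\lesssim E$ in total.

**Step 2: scales and cells.** Each remaining mode has a scale $T\in\{2,4,8,\dots\}$, defined by $1-1/T\le R_k<1-1/(2T)$. Let $I_T=\{T,\dots,2T-1\}$ and put
$$s_k=\max(p_k,R_k^2),\qquad\eta_k=T(R_k-s_k),\qquad\psi_k(t)=R_k^t-s_k^t .$$
Since $(1-1/T)^{4T}\ge1/256$, the mean value theorem gives
$$\eta_k/256\le\psi_k(t)\le2\eta_k\qquad(t\in I_T).\tag{4}$$

Call a mode *narrow* if $p_k\ge R_k^2$ and *wide* otherwise. Then
$$D_k\lesssim\eta_k\sqrt T\ \ \text{(narrow)},\qquad D_k\lesssim\sqrt T\ \text{ and }\ \eta_k\ge\tfrac14\ \ \text{(wide)}.\tag{5}$$
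These follow from $D_k\le(R_k-p_k)\phi'(R_k)$ and $D_k\le2\phi(R_k)$, respectively.

Write $u_k=\alpha_kv_k$, where $\alpha_k>0$ and $v_k=v_{\theta_k,\gamma_k}$ is as in Lemma B.2. Divide the range $[0,\pi]$ of $\theta$ into $KT$ equal arcs and the range $[0,2\pi)$ of $\gamma$ into $K$ equal arcs. Here $K\ge4$ is a large absolute constant. A *cell* $Q$ is the set of scale-$T$ modes in one of the resulting rectangles. Define
$$S_T=T\Big(\sum_{Q\text{ of scale }T}\Big(\sum_{k\in Q}\alpha_k\eta_k\Big)^2\Big)^{1/2}.$$

**Step 3: $\sum_TS_T\lesssim E$.** Let $F_Q=\sum_{k\in Q}u_k\psi_k$, and let $v_Q$ be any one of the $v_k$ in $Q$. On $I_T$, Lemma B.2 gives $|v_Q|\le3$ and $|v_k-v_Q|\le12\pi/K$. Together with (4), this yields
$$\sum_{t\in I_T}v_Q(t)v_k(t)\psi_k(t)\ge\eta_kT\Big(\frac{c_1}{256}-\frac{72\pi}K\Big)\gtrsim\eta_kT$$
once $K$ is fixed large enough. Hence $\|F_Q1_{I_T}\|_1\gtrsim T\sum_{k\in Q}\alpha_k\eta_k$.

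Now use (1) with one independent random sign per cell. The windows $I_T$ are disjoint, so Khintchine's inequality and then the triangle inequality in $\ell^2$ give
$$E\gtrsim\sum_T\sum_{t\in I_T}\Big(\sum_{Q\text{ of scale }T}F_Q(t)^2\Big)^{1/2}\ge\sum_T\Big(\sum_{Q\text{ of scale }T}\|F_Q1_{I_T}\|_1^2\Big)^{1/2}\gtrsim\sum_TS_T .$$

**Step 4: each scale contributes $\lesssim S_T$.** Let $\mathcal G$ be the set of narrow modes of scale $T$, or the set of wide ones, and assume it is nonempty. Put $g=\sum_{k\in\mathcal G}g_k$ and $\eta=\min_{k\in\mathcal G}\eta_k$. Let $r=1-1/(2T)$ in the narrow case and $r=\max_{k\in\mathcal G}|r_k|$ in the wide case. In both cases $|r_k|\le r\le1-1/(2T)$, and
$$\kappa(n+1)\lesssim\eta\sqrt T\,r^{-1-6n}\qquad(n\ge0).\tag{6}$$
In the wide case, apply (3) and (5) to the mode with the largest $|r_k|$. In the narrow case, apply them to the mode with the smallest $\eta_k$, using $r_k\ge(1-1/T)^2\ge r^6$ and $r\ge3/4$.

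Let $q=2r/(1+r)$. Then $q\le\min(2r,\sqrt r)$ and $|r_k|/q\le1-1/(4T)$. Factor $q^t$ out of $g$ and apply Lemma B.3 with $\varrho_k=r_k/q$:
$$\|g1_{\{t>24n\}}\|_2\lesssim q^{24n+1}\frac{S_T}{\eta\sqrt T}\le2r^{1+12n}\frac{S_T}{\eta\sqrt T}.$$
With $\kappa(0):=0$, the definition of the norm, summation by parts and (6) give
$$\begin{aligned}\|g\|_{\kappa^*}&=\sum_{n\ge0}\big(\kappa(n+1)-\kappa(n)\big)\|g1_{\{t>24n\}}\|_2\\&\lesssim\frac{rS_T}{\eta\sqrt T}(1-r^{12})\sum_{n\ge0}\kappa(n+1)r^{12n}\ \lesssim\ S_T\,\frac{1-r^{12}}{1-r^6}\ \le\ 2S_T .\end{aligned}$$
Summing over both types and all scales, and using Steps 1 and 3, we obtain $\|\hat\rho\|_{\kappa^*}\lesssim E$. ∎

### B.3 Proof for Theorem 3.3

If $\kappa_\beta\le C$, then $\|\rho\|_{\kappa_\beta}\le C\|\rho\|_2<\infty$ for every $\rho\in\ell^1$, and Theorem 3.2 applies.

Otherwise, consider the sets $\{\rho\in\ell^1:\|\rho\|_{\kappa^*_{1/j}}\le l\}$ for positive integers $j,l$. Each is closed, convex and symmetric. None contains a ball around zero, because $\|e_n\|_{\kappa^*_{1/j}}=\kappa^*_{1/j}(n)$ is unbounded. Each is therefore nowhere dense. Outside their union, Theorem 3.2 and monotonicity in $\beta$ give $\mathcal E_f(\rho,\beta)=\infty$ for all $\beta>0$. ∎

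### B.4 Proof for Corollary 3.4

It suffices to estimate $\kappa_\beta$ and apply Theorem 3.2 and Appendix A.

**Direct.** If $D_\beta(w)<\infty$, then $|w|<1-\beta$ and $D_\beta(w)\ge2\beta$. This gives the stated bound and forces exponential decay. Conversely, if $|\rho(t)|\le Cr^t$ with $r<1$, choose $r<w<1-\beta$ for small $\beta$ and use $\kappa_\beta(n)\le D_\beta(w)w^{-n}$.

**Exp, softplus and tanh.** Each map is monotone, covers $(0,1)$, and satisfies
$$|f|(1-|f|)\le|f'|\le2(1-|f|).$$
Put $r=|f(w)|$. Move $w$ in the direction of increasing $|f|$ for a lower bound, and use $|(\log(1-|f|))'|\le2$ for an upper bound. This gives
$$\beta r(1-r)^{-1/2}\lesssim D_\beta(w)\lesssim\beta(1-r)^{-1/2}.$$
Since $r^{n-1}(1-r)^{1/2}\lesssim n^{-1/2}$, we get $\kappa_\beta(n)\gtrsim\beta\sqrt n$. The choice $r=1-1/(n+1)$ gives the reverse inequality.

**The family $f_p$.** Let $T=1/(1-f_p(w))\asymp(1+|w|)^p$ and $\gamma=1/2-1/p$. The function $D_\beta$ is positive and continuous, and $|(\phi\circ f_p)'|\asymp|w|^{p/2-1}$ for $|w|\ge1$. Hence $D_\beta(w)\asymp T^\gamma$, and
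$$\kappa_\beta(n)\asymp\inf_TT^\gamma(1-1/T)^{-n}.$$
This vanishes for $\gamma<0$. For $\gamma\ge0$ it is $\asymp n^\gamma$: use $(1-1/T)^{-n}\ge e^{n/T}\ge(n/T)^\gamma$ for the lower bound and $T=n+b^{p/2}$ for the upper bound.

**"Best".** Here $\phi(f(w))=\frac1{\sqrt2}\big(|w|-\frac1{2|w|}\big)$. Thus $D_\beta(w)=\infty$ for $|w|\le\beta$, and otherwise
$$D_\beta(w)=\sqrt2\,\beta\Big(1+\frac1{2(w^2-\beta^2)}\Big).$$
Letting $w\to\infty$ gives $\kappa_\beta\equiv\sqrt2\,\beta$ for every $\beta>0$.

For the last claim, let model $m$ be one delay line with $N=w=m$ and $\beta_0=m/2$, read out by $\sum_{n\le m}\rho(n)z_n$. Since $f(m)^{-m}\to1$, the argument for (2) gives $0\le E(\beta)-E(\beta')\le2(\beta-\beta')\|\rho\|_2$ for all $\beta\ge\beta'\ge0$. ∎

### B.5 Proofs for Remarks 3.5 and 3.6

We use the delay lines just constructed.

**Remark 3.5.** By compactness, $H(x_{-1},\dots,x_{-m},0,\dots)$ converges uniformly to $H(x)$. Evaluate this function at the decoded vector $z$, clipped to $[-1,1]^m$. Clipping is a contraction, so Lemma B.1 bounds the error by $2L\beta+o(1)$. An MLP approximates this continuous readout uniformly on the bounded set of states reached with perturbations of size at most $m/2$. ∎

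**Remark 3.6.** The residues are $a_k=M^{-1}\sum_{n\le m}\rho(n)r^{-n}e^{-in\theta_k}$, so
$$M\max_k|a_k|\le r^{-m}\|\rho\|_1,\qquad M\sum_k|a_k|^2\le r^{-2m}\|\rho\|_2^2 .$$
Factor $a_k=\nu c_kU_k$ with $|c_k|=|U_k|$. Since $|f'|\le2(1-f)^{3/2}$, for fixed $\beta$ and large $m$ each eigenvalue $\lambda_k$ moves by at most $\delta=4\beta\nu^{3/2}\le\nu/2$.

Let $X$ be as in Lemma B.1. The normalized $L^2$ norm of $X^{(l)}/l!$ on $|z|=r$ is at most $\nu^{-l-1/2}$, because $\binom tlr^{t-l}\le\nu^{-l}$ and $\sum_t\binom tlr^{t-l}=\nu^{-l-1}$. Taylor's formula then bounds the $L^2$ norm of $\sup_{|\zeta|\le\delta}|X(z+\zeta)-X(z)|$ by $2\delta\nu^{-3/2}=8\beta$.

These functions are Lipschitz on the circle, uniformly in the input and in $\delta\le\nu/2$, so we can pass to Riemann sums by taking $M$ large. The root mean square over $k$ of $X(\tilde\lambda_k)-X(\lambda_k)$ is then at most $8\beta+1/m$, and that of $X(\tilde\lambda_k)$ is at most $3\nu^{-1/2}$. Also $|X(\tilde\lambda_k)|\le2/\nu$. Expanding $\tilde c_k\tilde U_k-c_kU_k$ and using Cauchy–Schwarz, the output changes by at most
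$$r^{-m}\|\rho\|_2(8\beta+1/m)+6\beta\big(r^{-m}\|\rho\|_1\big)^{1/2}+2\beta^2 .$$
Let $m\to\infty$. ∎

### B.6 Proof for Theorem 3.7

We may assume $\beta<1$. Constants here may depend on $\beta$ and $f$. Write $r_k=f(w_k)$.

**Part 1.** We may take the $a_k$ real. By the derivative estimates in Appendix B.4, for each scheme there is an integer $l$ such that $J_\beta(w)$ has length $\gtrsim|f(w)|(1-|f(w)|)^l$. Lag $1$ in (1) gives
$$\sum_k|a_k||r_k|(1-r_k^2)^l\lesssim E_m(\beta).$$
For a polynomial $q$, write $P(\lambda)=\lambda(1-\lambda^2)^lq(\lambda)=\sum_tP_t\lambda^t$. Then
$$\Big|\sum_tP_t\hat\rho_m(t)\Big|=\Big|\sum_ka_kP(r_k)\Big|\lesssim E_m(\beta)\max_{[-1,1]}|q| .$$
If $\hat\rho_m\to e_2$, the left side tends to $|P_2|=|q'(0)|$. Chebyshev polynomials of large odd degree force $E(\beta)=\infty$.

**Part 2, necessity.** We perturb only the phases, and may assume $r_k\ge0$. The oscillation of the cosine on an interval of length $2\beta$ is at least $1-\cos\beta$. So lag $1$ in (1) gives
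$$\sum_k|a_k|r_k\lesssim E_m(\beta).\tag{7}$$

Choose an integer $L\ge2\pi/\beta$, and let $\Omega$ consist of the $2L$ odd multiples of $\pi/(2L)$ modulo $2\pi$. Each interval $[\theta_k-\beta,\theta_k+\beta]$ contains at least four points of $\Omega$. Choose two of them with $\omega_k'\not\equiv\pm\omega_k$, and let $\Delta_k$ compare these two phases.

Let $F(z)=(1-z)^{-1-i}=\sum_tF_tz^t$. Its coefficients satisfy $|F_t|=\prod_{l\le t}|1+i/l|<2$. Moreover $|F(r)|=1/(1-r)$ and $|F(z)|\le e^{\pi/2}/|1-z|$. For each fixed $\omega$, applying (1) to real and imaginary parts gives
$$\sum_k\Big|\sum_tF_te^{-it\omega}\Delta_k(t)\Big|\le8E_m(\beta).\tag{8}$$
For $\omega=\omega_k$, twice the inner sum equals
$$a_kF(r_k)+\bar a_kF(r_ke^{-2i\omega_k})-a_kF(r_ke^{i(\omega_k'-\omega_k)})-\bar a_kF(r_ke^{-i(\omega_k'+\omega_k)}).$$
The last three angles are nonzero multiples of $\pi/L$ modulo $2\pi$, so those terms are $O(|a_k|)$. Multiply by $r_k\le1$, sum (8) over $\omega\in\Omega$, and use (7). This gives
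$$\sum_k\frac{|a_k|r_k}{1-r_k}\lesssim E_m(\beta).$$

The Hankel matrix of $a\lambda^t$ has rank at most one and trace norm $|a||\lambda|/(1-|\lambda|^2)$. So the trace norm of $\Gamma_{\hat\rho_m}$ is $\lesssim E_m(\beta)$. Passing to the limit in every finite section shows that $\Gamma_\rho$ is trace class.

**Part 2, sufficiency.** For each scheme in question there are $r_0\in(0,1)$ and a continuous map $w(\cdot)$ on $[r_0,1)$ with $f(w(r))=r$ and
$$1-|f(\tilde w)|\gtrsim1-r\qquad\text{whenever }|\tilde w-w(r)|\le1 .$$
Take the atomic decomposition from Appendix A. By the Poisson formula, its terms with $|\lambda_l|<r_0$ sum to $\int\zeta^{t-1}d\mu(\zeta)$ for a finite measure $\mu$ on $|\zeta|=r_0$. Discretize $\mu$ without increasing its total variation, truncate the remaining series, and take real parts. This gives an approximating sequence.

Under perturbations of size at most $1$, a mode has $\ell^1$ norm $\lesssim|a_k|/(1-r_k)$. Hence the modes with $r_k>r_1$ contribute arbitrarily little when $r_1$ is near $1$, uniformly in $m$. The other modes have bounded $\sum|a_k|$, and their parameters lie in a compact set on which the kernel is a uniformly continuous $\ell^1$-valued function. The $E_m$ are therefore equicontinuous on $[0,1]$, so $E$ is finite and continuous there. ∎

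### B.7 Lemmas

**Lemma B.1 (Delay line).** Let $r=f(w)\ne0$, $J=J_{\beta_0}(w)\subset(-1,1)$ and $N\ge1$. Take $M$ modes with $U_k=1$ and $\theta_k=2\pi k/M$. For moduli $s\in J^M$, let $h_k(s)$ be the states at time zero, and define
$$z_n(s)=\operatorname{Re}\frac1M\sum_kr^{-n}e^{-in\theta_k}h_k(s),\qquad1\le n\le N .$$
For all large $M$ and all inputs bounded by $1$:

(i) $|z_n(r,\dots,r)-x_{-n}|\le|r|^M/(1-|r|^M)$.

(ii) If a measurable set $A\subset J$ contains every nontrivial segment from $s_k$ to $s_k'$, then $|z(s)-z(s')|_2\le\sqrt2\,|r|^{-N}\int_A\phi'$.

*Proof.* With $X(\zeta)=\sum_{t\ge0}x_{-t}\zeta^t$, we have $h_k(s)=X(s_ke^{i\theta_k})$. Orthogonality of the roots of unity gives $z_n(r,\dots,r)=\sum_{l\ge0}x_{-n-lM}r^{lM}$, which proves (i).

By the inequalities of Bessel and Minkowski,
$$|z(s)-z(s')|_2\le|r|^{-N}\int_A\Big(\frac1M\sum_k|X'(\varrho e^{i\theta_k})|^2\Big)^{1/2}d\varrho .$$
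Apply the discrete Parseval identity to the first $M$ terms of $X'$. The integrand is then at most
$$\Big(\sum_{t\ge1}t^2\varrho^{2t-2}\Big)^{1/2}+\sum_{t>M}t|\varrho|^{t-1}=\sqrt{1+\varrho^2}\,\phi'(\varrho)+o(1),$$
uniformly on the compact set $J$. For large $M$ this is at most $\sqrt2\,\phi'(\varrho)$. ∎

**Lemma B.2 (Normalized sinusoids).** For even $T\ge2$ and $\theta\in[0,\pi]$, put
$$\sigma_\theta(t)=\frac{\sin t\theta}{\min(1,T\sin\theta)},\qquad v_{\theta,\gamma}(t)=\cos\gamma\cos t\theta+\sin\gamma\;\sigma_\theta(t),$$
extended by continuity to $\theta=0,\pi$. Every real sinusoid of frequency $\theta$ is a nonnegative multiple of some $v_{\theta,\gamma}$. Moreover:

(i) $|v_{\theta,\gamma}(t)|\le1+t/T$.

(ii) For $t\le2T$, $v_{\theta,\gamma}(t)$ is $3$-Lipschitz in $\gamma$ and $6T$-Lipschitz in $\theta$.

(iii) $\sum_{t\in I_T}v_{\theta,\gamma}(t)^2\ge c_1T$ for an absolute constant $c_1>0$.

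*Proof.* The first assertion is immediate. The quotient $\sin t\theta/\sin\theta=\sum_{l=0}^{t-1}e^{i(t-1-2l)\theta}$ is bounded by $t$, and its derivative by $t^2$. This gives (i) and (ii).

For (iii), assume $0<\theta<\pi$, since the endpoints follow by continuity. Let $\theta'=\min(\theta,\pi-\theta)$ and $L=\min(T/2,\lfloor\pi/(2\theta')\rfloor)$. Then $\min(T\theta'/2,\pi/4)\le L\theta'\le\pi/2$, so
$$|\sin L\theta|\ge\pi^{-1}\min(1,T\sin\theta).$$
For $T\le t<3T/2$, consider the matrix taking $(\cos\gamma,\sin\gamma)$ to $(v(t),v(t+L))$. Its determinant has absolute value $|\sin L\theta|/\min(1,T\sin\theta)\ge1/\pi$, and its norm is at most $\sqrt{18}$. Thus $v(t)^2+v(t+L)^2\ge1/(18\pi^2)$. Summing over these $t$ uses each point of $I_T$ at most twice. ∎

**Lemma B.3 (Sums over cells).** Let $\mathcal G$ be a set of scale-$T$ modes as in Appendix B.2, and let $\varrho_k$ be real with $|\varrho_k|\le1-1/(4T)$. Then
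$$\Big\|\Big(\sum_{k\in\mathcal G}\varrho_k^tu_k(t)\Big)_{t\ge1}\Big\|_2\lesssim\sqrt T\Big(\sum_Q\Big(\sum_{k\in Q\cap\mathcal G}\alpha_k\Big)^2\Big)^{1/2}.$$

*Proof.* Let $y$ be real with $\|y\|_2=1$. For each cell meeting $\mathcal G$, put
$$M_Q=\max_{k\in Q\cap\mathcal G}\Big|\sum_ty_t\varrho_k^tv_k(t)\Big|.$$
By duality and Cauchy–Schwarz, it suffices to prove $\sum_QM_Q^2\lesssim T$.

Only $O(K^2)$ cells have a phase arc meeting $\{T\sin\theta<1\}$. For each of them, Lemma B.2(i) gives
$$M_Q^2\le\sum_t(1+t/T)^2\big(1-\tfrac1{4T}\big)^{2t}\lesssim T .$$

In every other cell, $v_k(t)=\cos(t\theta_k-\gamma_k)$. Hence $M_Q\le\max_k|Y(\varrho_ke^{i\theta_k})|$, where $Y(z)=\sum y_tz^t$. For every $\vartheta$ in the phase arc of $Q$,
$$\big||\varrho_k|e^{i\theta_k}-e^{i\vartheta}\big|\le1-|\varrho_k|+\frac1T\le5(1-|\varrho_k|).$$
Therefore $M_Q\le Y^*(\vartheta)+Y^*(\vartheta+\pi)$. Each arc has length $\pi/(KT)$ and belongs to $K$ rectangles. Averaging over the arcs and summing gives
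$$\sum_QM_Q^2\lesssim T+K^2T\int_0^{2\pi}Y^*(\vartheta)^2d\vartheta\lesssim T$$
by the maximal theorem. ∎
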